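# SHARP ITERATION COUNTS FOR DESCENT METHODS ON EXACT PENALTY FUNCTIONS WITH CURVED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We ask how few iterations Burke's descent framework can take on the exact penalty function $g+\alpha\|c\|$ when its directions are chosen with full knowledge of the problem. The data are smooth, $g$ has a quadratic minorant, the equality constraints are regular, and some linear combination of them is strongly convex. The start is feasible, and no stationary value separates it from the target level. As $\alpha\to\infty$, the least number of iterations is asymptotic to $T\sqrt\alpha$, where $T$ is the value of a brachistochrone problem on the feasible set. For one constraint, directions obtained by minimizing with arbitrary casting functions raise the constant to exactly $\sqrt2\,T$. For the best possible variable-metric method the order is $\alpha$ with one constraint. With several constraints it is $\alpha^{2/3}$ for the Euclidean norm and $\alpha^{1/2}$ for polyhedral norms.

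*Key words:* Exact Penalty Function, Casting Functions, Armijo Stepsize, Maratos Effect, Lower Bounds, Brachistochrone.

## 1. Introduction

This paper determines the limits of the descent framework of Burke [1] for composite functions $h\circ f$ in the application that motivated it, exact penalization. To the problem of minimizing $g(x)$ subject to $c(x)=0$, where $g:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, we attach the function

$$F(x):=g(x)+\alpha\|c(x)\|. \tag{1.1}$$

The framework leaves great freedom in the choice of directions, metrics and casting functions. We measure how much this freedom can achieve when $\alpha$ is large.

The difficulty that curved constraints cause for (1.1) is classical. Maratos [10] found that unit steps may be rejected arbitrarily near a solution, and Yuan [12] gave a composite problem on which trust region methods converge only linearly. The watchdog technique of Chamberlain, Powell, Lemaréchal and Pedersen [6] and the second-order corrections of Fletcher [8] were designed as remedies. Quantitative global results are mostly upper bounds. Cartis, Gould and Toint [5] proved an $O(\varepsilon^{-2})$ bound for reaching $\varepsilon$-stationarity, and the estimate of Drusvyatskiy and Paquette [7] takes the form $O(\alpha\varepsilon^{-2})$ for (1.1). Burke and Engle [2] give a corresponding estimate of the Armijo stepsize. The lower bounds of [3, 4] concern smooth functions, and restrict either the method or the information that it may use. We know of none for (1.1) that covers every choice of metric. The idea of bounding the number of steps by geometry alone appears in the work of Nesterov and Todd [11] on interior point methods and of Jarre [9] on descent paths.

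Our results, all under hypothesis (2.1) below, are the following least iteration counts.

| Class of methods | Constraints and norm | Least count |
|---|---|---|
| The whole model algorithm | any $m$, any norm | $(T+o(1))\sqrt\alpha$ |
| Arbitrary casting functions | $m=1$ | $(\sqrt2\,T+o(1))\sqrt\alpha$ |
| Arbitrary variable metrics | $m=1$ | $\Theta(\alpha)$ |
| Arbitrary variable metrics | $m\ge2$, Euclidean | $\Theta(\alpha^{2/3})$ |
| Arbitrary variable metrics | $m\ge2$, polyhedral | $\Theta(\alpha^{1/2})$ |

A mechanical picture explains the table. The penalty term acts as kinetic energy: it limits the square of the step length, and it can be acquired only by lowering $g$. The Armijo test acts as friction.

The lower bounds hold however the directions are computed. The upper bounds show that suitable runs exist, and make no claim about the cost of finding them.

Section 2 describes the runs under study, and Section 3 relates them to casting functions. The first two rows of the table are proved in Section 4 and the others in Section 5. Section 6 contains examples. One of them shows that no choice of metrics improves the bound $O(\alpha\varepsilon^{-2})$, even for a linear objective on a circle.

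We use the following notation.

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the norm in (1.1), and $\|\cdot\|_*$ is its dual.
- $M:=\{x:c(x)=0\}$, and $\nabla_Mg$ is the gradient of the restriction of $g$ to $M$.
- $q(x,y):=c(y)-c(x)-c'(x)(y-x)$ is the linearization error.
- The symbols $O$, $o$, $\Theta$ and $\asymp$ refer to $\alpha\to\infty$ and are uniform in the iteration index.

## 2. Runs of the model algorithm

We fix a starting point $x_0$, put $g_0:=g(x_0)$, and fix a target level $\ell<g_0$. Throughout we assume:

**(2.1)**

(a) $g$ and $c$ are $C^\infty$, and $g(x)\ge-C(1+|x|^2)$ for some $C$.

(b) There are $\kappa>0$ and $w$ with $\|w\|_*=1$ such that $w\cdot c(x)-\kappa|x|^2$ is convex.

(c) $x_0\in M$, and $c'(y)$ is onto for every $y\in M$.

(d) $\nabla_Mg(y)\ne0$ whenever $y\in M$ and $\ell\le g(y)\le g_0$.

When $m=1$ we multiply $c$ by a nonzero constant so that $\|\cdot\|=|\cdot|$ and $w=1$.

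The set $M$ is a compact manifold. By the implicit function theorem there is a smooth map $X(y,\xi)$, defined for $y\in M$ and small $\xi\in\mathbb R^m$, with $X(y,0)=y$ and $c(X(y,\xi))=\xi$. On bounded sets, $\operatorname{dist}(x,M)=O(\|c(x)\|)$ and

$$\kappa|p|^2\le w\cdot q(x,x+p)\le\|q(x,x+p)\|,\qquad q(x,x+p)=\tfrac12c''(x)(p,p)+O(|p|^3). \tag{2.2}$$

Choose $\delta_0>0$ so that (d) persists for $\ell-\delta_0\le g\le g_0+\delta_0$. On this part of $M$ let $\Phi_s$ be the flow of $-\nabla_Mg/|\nabla_Mg|^2$. It lowers $g$ by exactly $s$.

The predicted change in $F$ is the convex function

$$\Delta(d;x):=g'(x)d+\alpha\|c(x)+c'(x)d\|-\alpha\|c(x)\|.$$

Fix $\mu,\beta\in(0,1)$. At nonstationary points the model algorithm [1, (2.1)–(2.2)] chooses any $d_i$ and $\Delta_i$ with $\Delta(d_i;x_i)\le\Delta_i<0$, and sets

$$x_{i+1}:=x_i+\lambda_id_i,\qquad \lambda_i:=\max\{\beta^k:F(x_i+\beta^kd_i)-F(x_i)\le\mu\beta^k\Delta_i,\ k\ge0\}. \tag{2.3}$$

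A finite sequence $x_0,\dots,x_N$ obtained in this way is a *run* of length $N$. It is *successful* if $F(x_N)<\ell$. We write $p_i:=\lambda_id_i$ and $q_i:=q(x_i,x_{i+1})$, and introduce the scaled residuals

$$z_i:=\alpha c(x_i),\qquad \hat z_i:=z_i+\alpha c'(x_i)p_i,\qquad \zeta_i:=z_i+\alpha c'(x_i)d_i.$$

Thus

$$z_0=0,\qquad \hat z_i=z_i+\lambda_i(\zeta_i-z_i),\qquad z_{i+1}=\hat z_i+\alpha q_i. \tag{2.4}$$

**2.5 Lemma.** *There are constants $E,G$ such that, for large $\alpha$, every run stays in a fixed ball that contains $M$ and on which $|\nabla g|\le G$, and satisfies*

(a) $\|z_i\|\le g_0-g(x_i)\le E$ *and* $F(x_0)-F(x_N)\le E$;

(b) $\|\zeta_i\|\le\|z_i\|+G|d_i|$;

(c) $\alpha\|q_i\|\le2(g_0-g(x_i))+2G|p_i|$ *and* $|p_i|=O(\alpha^{-1/2})$.

*Conversely, every sequence from $x_0$ with $\Delta(x_{i+1}-x_i;x_i)<0$ and $F(x_{i+1})<F(x_i)$ for all $i$ is a run with unit stepsizes.*

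**Proof.** If $F(x)\le g_0$, then $\alpha\,w\cdot c(x)\le g_0+C(1+|x|^2)$. By (2.1b) this confines $x$ to a fixed ball once $\alpha$ is large. Part (a) now follows from $g(x_i)\le F(x_i)\le g_0$, and (b) from $\Delta(d_i;x_i)<0$.

By (a), (b) and (2.4), both $\|\hat z_i\|$ and $\|z_{i+1}\|$ are at most $g_0-g(x_i)+G|p_i|$. This gives the first inequality of (c). With (2.2) we obtain $\alpha\kappa|p_i|^2\le2E+2G|p_i|$, which gives the second.

For the converse take $d_i:=x_{i+1}-x_i$ and $\Delta_i:=\max\{\Delta(d_i;x_i),\,F(x_{i+1})-F(x_i)\}$. □

## 3. Casting functions

A *casting function* [1, Definition 3.1] is a closed convex function $\rho:\mathbb R^n\to[0,\infty]$ that vanishes at $0$, is finite near $0$, and has bounded level sets. Put $\Delta^*(x,\rho):=\inf_d\{\Delta(d;x)+\rho(d)\}$, and fix a relaxation parameter $r\in(0,1]$.

**3.1 Definition.** A run is a *casting run* if there are casting functions $\rho_i$ with

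$$\Delta(d_i;x_i)+\rho_i(d_i)\le r\Delta^*(x_i,\rho_i)=\Delta_i .$$

It is a *variable-metric run* if moreover $\rho_i(d)=\frac12d^{\mathrm T}H_id$ with $H_i$ symmetric and positive definite. The least lengths of successful runs, casting runs and variable-metric runs are denoted by

$$N_{\rm all}(\alpha)\le N_{\rm cast}(\alpha)\le N_{\rm met}(\alpha).$$

Casting runs are those that use Burke's first class of directions [1, 4.2]. The $\rho_i$ and $H_i$ may depend in any way on $\alpha$, on the problem and on the past, and no bounds are placed on eigenvalues. Only $\mu$, $\beta$ and $r$ are fixed.

**3.2 Definition.** Let $B_i:=\max_{0\le s\le1}\{-\Delta(sd_i;x_i)\}$. A run is *$\sigma$-dissipative*, where $\sigma>0$, if

$$F(x_i)-F(x_{i+1})\ge\sigma\lambda_i\min\{1,B_i\}\quad\text{for all }i.$$

**3.3 Lemma.** *Let $0<\theta<\frac12$. A casting run in which $\rho_i(d/2)\le\theta\rho_i(d)$ for all $i$ and $d$ is $\sigma$-dissipative with $\sigma=\mu r(\frac12-\theta)$.*

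**Proof.** We have $\rho_i(d_i)\le-\Delta(d_i;x_i)\le B_i$. If $s$ attains the maximum that defines $B_i$, convexity gives

$$\Delta^*(x_i,\rho_i)\le\Delta(sd_i/2;x_i)+\rho_i(d_i/2)\le-(\tfrac12-\theta)B_i .$$

Now apply (2.3). □

**Remark.** The value $\theta=\frac14$ covers quadratic forms, powers of norms with exponent at least two, indicators of convex trust regions, and sums of these. In particular it covers the three methods of [1, 6.2.9]. The same proof applies to the $\varepsilon$-subgradient directions [1, 4.4], since they satisfy $\Delta(d_i;x_i)+\rho_i(d_i)\le0$ and $|\Delta_i|\ge r\min\{1,|\Delta^*(x_i,\rho_i)|\}$.

For the upper bounds we must recognize when a given step comes from a casting function. In the next lemma $z:=\alpha c(x)$ and $\hat z:=z+\alpha c'(x)p$. We say that $\rho$ *produces* $p$ if $p$ is the unique minimizer of $\Delta(\cdot\,;x)+\rho$ and $F(x+p)-F(x)\le\mu\Delta^*(x,\rho)<0$. Such a step is an iteration of a casting run for every $r$.

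**3.4 Lemma.** (a) *Let $m=1$, $z\ge0$, $\hat z\ge0$, $\Delta(p;x)<0$ and $F(x+p)<F(x)$. Then $p$ is produced by a casting function that vanishes near the origin.*

(b) *For any $m$, let $y$ be a subgradient of $\|\cdot\|$ at $\hat z$. Suppose that the three numbers*

$$g'(x)p+y\cdot(\hat z-z),\qquad\Delta(p;x),\qquad F(x+p)-F(x) \tag{3.5}$$

*are negative, and that the third divided by the second is at least $\mu$. Then $p$ is produced by a positive definite quadratic form.*

**Proof.** (a) With $v:=\nabla g(x)+\alpha\nabla c(x)$ we have $\Delta(d;x)\ge v\cdot d$ for all $d$, with equality at $p$. Let $\delta:=\min\{-v\cdot p,\ F(x)-F(x+p)\}$ and

$$\rho(d):=\max\Big\{0,\ -v\cdot d-\delta+\frac{\delta|d-p|^2}{2|p|^2}\Big\}.$$

This is a casting function that vanishes near $0$. Moreover $\Delta(d;x)+\rho(d)\ge-\delta+\delta|d-p|^2/(2|p|^2)$, with equality at $p$. Hence $p$ is the unique minimizer, $\Delta^*=-\delta$, and the unit step is accepted.

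(b) The vector $v:=\nabla g(x)+\alpha c'(x)^{\mathrm T}y$ is a subgradient of $\Delta(\cdot\,;x)$ at $p$, and $v\cdot p$ is the first number in (3.5). The matrix

$$H:=I-\frac{pp^{\mathrm T}}{|p|^2}+\frac{vv^{\mathrm T}}{|v\cdot p|}$$

is positive definite and satisfies $Hp=-v$. So $p$ is the unique minimizer for $\rho(d)=\frac12d^{\mathrm T}Hd$, and $\Delta^*<0$ because $p\neq0$. Finally $F(x+p)-F(x)\le\mu\Delta(p;x)\le\mu\Delta^*$. □

## 4. The least number of iterations

Set $P(x,v):=\|c''(x)(v,v)\|^{1/2}$. This function is continuous and positively homogeneous in $v$. By (2.1b), $P(x,v)\asymp|v|$ for bounded $x$.

**4.1 Definition.** A *slide* is a rectifiable curve $\gamma:[0,S]\to M$, parametrized by arc length, such that $\gamma(0)=x_0$, $g(\gamma(S))<\ell$, and $g_0-g(\gamma(s))\ge\nu s$ for some $\nu>0$ and all $s$. We put

$$T(\gamma):=\int_0^S\frac{P(\gamma,\gamma')}{2\sqrt{g_0-g(\gamma)}}\,ds,\qquad T:=\inf_\gamma T(\gamma).$$

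The flow line through $x_0$ gives a slide, so $T<\infty$. Every slide has length at least $(g_0-\ell)/G$, so $T>0$.

The next lemma turns runs into slides, and the one after it turns slides into runs.

**4.2 Lemma.** *Let $0<b\le2$. Consider successful runs, one for each large $\alpha$, in which all but $o(\sqrt\alpha)$ of the steps satisfy*

$$\alpha\|q_i\|\le b\,(g_0-g(x_i))+o(1). \tag{4.3}$$

*Then their lengths satisfy $\liminf N/\sqrt\alpha\ge\sqrt{2/b}\;T$.*

**Proof.** Let $x$ lie on the segment $[x_i,x_{i+1}]$. By Lemma 2.5, the quantities $c(x_i)$, $c(x_{i+1})$ and $|p_i|^2$ are $O(1/\alpha)$. Hence $c(x)$, $\operatorname{dist}(x,M)$ and $c'(x)p_i$ are $O(1/\alpha)$. If $\pi$ is the nearest point projection onto $M$, it follows from (2.1c) that $\pi'(x)p_i=p_i+O(1/\alpha)$.

Project the polygon $x_0,\dots,x_N$ onto $M$, and let $\Gamma$ be the resulting curve, with unit time for each segment. On its $i$th piece, by (2.2),

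$$\alpha P(\Gamma,\Gamma')^2=2\alpha\|q_i\|+O(\alpha^{-1/2}),\qquad g(\Gamma)=g(x_i)+O(\alpha^{-1/2}).$$

Fix a small $\delta>0$. For large $\alpha$ we have $g(\Gamma)<g_0+\delta$, and the function

$$\frac{P(\Gamma,\Gamma')}{2\sqrt{g_0+\delta-g(\Gamma)}}$$

is at most $\sqrt{b/(2\alpha)}$ on the pieces where (4.3) holds. On the other pieces it is at most $\alpha^{-1/2}$, by Lemma 2.5(c). Its integral is therefore at most $N\sqrt{b/(2\alpha)}+o(1)$.

Stop $\Gamma$ when $g$ first equals $\ell+\delta$, apply $\Phi_{2\delta}$, and prefix the flow line from $x_0$ to $\Phi_{2\delta}(x_0)$. After reparametrization this is a slide. The prefix contributes $O(\sqrt\delta)$ to its integral. On the remainder, $\Phi_{2\delta}$ lowers $g$ by $2\delta$. It multiplies $P$ by at most $1+O(\delta)$, because it is within $O(\delta)$ of the identity in $C^1$. Thus

$$T\le O(\sqrt\delta)+(1+O(\delta))\liminf N\sqrt{b/(2\alpha)},$$

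and we let $\delta\downarrow0$. □

**4.4 Lemma.** *Let $\gamma$ be a slide, $0<b<2$ and $\varepsilon>0$. For all large $\alpha$ there is a successful run with unit stepsizes and length at most $(\sqrt{2/b}\,T(\gamma)+\varepsilon)\sqrt\alpha$. If $m=1$ and $b<1$, it has $z_i\ge0$ and $\hat z_i\ge0$ for all $i$.*

**Proof.** Fix $0<\eta<\nu/2$ and put $e(s):=g_0-\eta s-g(\gamma(s))$. Then $\nu s/2\le e(s)\le Gs$.

*Points on $M$.* Let $s_0:=0$, write $y_k:=\gamma(s_k)$, and let $s_{k+1}$ be the least $s\in(s_k,S]$ with

$$\alpha\|q(y_k,\gamma(s))\|=b\,e(s). \tag{4.5}$$

Just to the right of $s_k$ the left side is the smaller one. This holds also for $k=0$, where the left side is at most a multiple of $\alpha s^2$. Each increment $s_{k+1}-s_k$ is at least a multiple of $\sqrt{s_1/\alpha}$, so the process ends at some index $K$ for which (4.5) has no solution.

On each interval $[s_k,s_{k+1}]$, and on $[s_K,S]$, the curve stays within $O(\alpha^{-1/2})$ of its initial point. Since $\gamma$ is constant on no interval, the lengths of all these intervals tend to zero uniformly.

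*The iterates.* Write $e:=e(s_{k+1})$, $t:=|y_{k+1}-y_k|$ and $u:=q(y_k,y_{k+1})/\|q(y_k,y_{k+1})\|$. By (2.2) and (4.5), $t^2\asymp e/\alpha$. For small $\xi\geq0$,

$$F(X(y_{k+1},\xi u))=g(y_{k+1})+\alpha\xi+O(\xi).$$

By the intermediate value theorem there is $\xi=(1+o(1))e/\alpha$ such that $x_{k+1}:=X(y_{k+1},\xi u)$ satisfies

$$F(x_{k+1})=g(y_{k+1})+e=g_0-\eta s_{k+1}.$$

In particular $F$ decreases strictly along the sequence.

Since $e(s_k)=O(e)$, both $x_k-y_k$ and $x_{k+1}-y_{k+1}$ are $O(t^2)$. Hence $q_k=q(y_k,y_{k+1})+O(t^3)$, and by (2.4)

$$z_{k+1}=(1+o(1))\,eu,\qquad\hat z_k=(1-b)\,eu+o(e). \tag{4.6}$$

As $|1-b|<1$ and $t^2=o(e)$, we conclude that

$$F(x_k)+\Delta(p_k;x_k)=g(x_{k+1})+O(t^2)+\|\hat z_k\|<F(x_{k+1})<F(x_k).$$

Add one last step, the least-norm solution of $c(x_K)+c'(x_K)p=0$. It has length $O(1/\alpha)$, and both the predicted and the actual new value of $F$ equal $g(\gamma(S))+o(1)<\ell$. The old value is larger by $e(S)+o(1)$. By Lemma 2.5 we have a successful run. If $m=1$ then $u=1$, and the assertion about signs follows from (4.6) and $\hat z_K=0$.

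*The count.* By (2.2) and (4.5),

$$\frac K{\sqrt\alpha}=(1+o(1))\sum_{k<K}\frac{P(y_k,\,y_{k+1}-y_k)}{\sqrt{2b\,e(s_{k+1})}}.$$

Regard the $k$th term as the integral of a constant over $(s_k,s_{k+1}]$. The resulting step functions are bounded by a multiple of $s^{-1/2}$. They converge to $P(\gamma,\gamma')/\sqrt{2be}$ at every point of $(0,S)$ where $\gamma$ is differentiable. By dominated convergence, $K/\sqrt\alpha$ tends to the integral of this function. That integral tends to $\sqrt{2/b}\,T(\gamma)$ as $\eta\downarrow0$. □

**4.7 Theorem.** *Assume (2.1). Then $N_{\rm all}(\alpha)/\sqrt\alpha\to T$. If $m=1$, then also $N_{\rm cast}(\alpha)/\sqrt\alpha\to\sqrt2\,T$.*

**Proof.** By Lemma 2.5(c), every step satisfies (4.3) with $b=2$. The first limit therefore follows from Lemma 4.2 and from Lemma 4.4 with $b\uparrow2$.

Let $m=1$. Lemma 4.4 with $b\uparrow1$, together with Lemma 3.4(a), gives $\limsup N_{\rm cast}/\sqrt\alpha\le\sqrt2\,T$.

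For the opposite inequality take a shortest successful casting run. It has $O(\sqrt\alpha)$ steps, so $\sum|p_i|=O(1)$. Write $z^-:=\max\{0,-z\}$. Dropping the index $i$, we claim that

$$\zeta^-\le z^-+|\Delta^*(x,\rho)|+G|d|. \tag{4.8}$$

This is trivial if $\zeta\ge0$, and it follows from Lemma 2.5(b) if $z\le0$. Suppose that $\zeta<0<z$, and let $s\in(0,1)$ satisfy $(1-s)z+s\zeta=0$. Since $\rho(sd)\le s\rho(d)\le-s\Delta(d;x)$,

$$|\Delta^*(x,\rho)|\ge s\Delta(d;x)-\Delta(sd;x)=s|\zeta|+(1-s)z\ge|\zeta|-G|d|,$$

where the last inequality is again Lemma 2.5(b). This proves (4.8).

By the convexity of $z\mapsto z^-$, together with (2.3), (2.4) and (4.8),

$$\hat z_i^-\le z_i^-+\frac{F(x_i)-F(x_{i+1})}{\mu r}+G|p_i|.$$

Put $\tau_i:=\min\{\hat z_i^-,\alpha q_i\}$. As $q_i\ge0$, we have $\tau_i\geq0$ and

$$z_{i+1}^-=\hat z_i^--\tau_i,\qquad\alpha q_i\le|z_{i+1}|+\tau_i .$$

Summing the first relation gives $\sum\tau_i\le E/(\mu r)+G\sum|p_i|=O(1)$. So $\tau_i\le\alpha^{-1/4}$ for all but $O(\alpha^{1/4})$ indices. For these indices the second relation and Lemma 2.5 give (4.3) with $b=1$. Lemma 4.2 completes the proof. □

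**Remark.** Monotonicity alone does not force these bounds. Equally spaced points on the flow line through $x_0$ decrease $F$ and reach the target in a number of steps independent of $\alpha$. The cost comes from requiring that the linearized model decrease as well. Steps with a second-order correction [8] need not meet that requirement.

## 5. Variable-metric methods

We first bound the distance that a dissipative run can cover.

**5.1 Theorem.** *Assume (2.1) and let $\sigma>0$. There is a constant $K$ such that, for all large $\alpha$, every $\sigma$-dissipative run of length $N\ge1$ has the following properties, where $\Lambda:=\sum_{i<N}|p_i|$.*

(a) *If $m=1$, or if $c(x_i)+c'(x_i)d_i=0$ for all $i$, then $\alpha\Lambda^2\le KN(1+\Lambda)$.*

(b) *If $\|\cdot\|$ is the Euclidean norm, then $\alpha\Lambda^2\le KN^{3/2}(1+\Lambda)^{1/2}$.*

*In particular, a successful run has length at least a positive multiple of $\alpha$ in case* (a), *and of $\alpha^{2/3}$ in case* (b).

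**Proof.** Take the inner product of the last equation in (2.4) with $w$ and sum over $i$. With (2.2) and the Cauchy–Schwarz inequality this gives

$$\frac{\alpha\kappa\Lambda^2}N\le\alpha\kappa\sum|p_i|^2\le E+\sum\|z_i-\hat z_i\|. \tag{5.2}$$

Next, $B_i\le\|z_i\|+G|d_i|$, and so $B_i\le(1+E)\min\{1,B_i\}+G|d_i|$. Since the run is dissipative,

$$\sum\lambda_iB_i\le(1+E)E/\sigma+G\Lambda. \tag{5.3}$$

(a) We claim that $\|z-\zeta\|\le2B+3G|d|$ at each step. If $\zeta=0$, or if $m=1$ and $z\zeta\ge0$, then

$$\|z-\zeta\|=\big|\,\|z\|-\|\zeta\|\,\big|=|g'(x)d-\Delta(d;x)|\le B+G|d|.$$

If $m=1$ and $z\zeta<0$, the linearized residual vanishes somewhere on $[0,d]$, so $B\ge|z|-G|d|$. Lemma 2.5(b) then gives $|z-\zeta|\le2|z|+G|d|\le2B+3G|d|$.

It follows that $\|z_i-\hat z_i\|\le2\lambda_iB_i+3G|p_i|$. Now (5.2) and (5.3) give (a).

(b) Put $R:=|z|+G|d|$, so that $|z|,|\zeta|\le R$. By the parallelogram law,

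$$\left|\frac{z+\zeta}2\right|\le R-\frac{|z-\zeta|^2}{8R}.$$

Hence $-B\le\Delta(d/2;x)\le\frac32G|d|-|z-\zeta|^2/(8R)$. Multiplying by $8R\lambda^2$ and using $\lambda R\le E+G|p|$, we obtain

$$|z_i-\hat z_i|^2\le8(E+G|p_i|)\big(\lambda_iB_i+\tfrac32G|p_i|\big).$$

The steps $p_i$ are bounded, so (5.3) shows that these squares sum to $O(1+\Lambda)$. Part (b) follows from (5.2) and the Cauchy–Schwarz inequality.

Finally, a successful run has $\Lambda\ge(g_0-\ell)/G$. □

**Remark.** The second alternative in (a) describes sequential quadratic programming. For such directions $B_i=-\Delta(d_i;x_i)$, so the customary choice $\Delta_i=\Delta(d_i;x_i)$ makes the run $\mu$-dissipative. The lower bound of order $\alpha$ then holds for every $m$, every norm and every sequence of Hessian approximations.

**5.4 Theorem.** *Assume (2.1). Then*

$$N_{\rm met}(\alpha)=\begin{cases}\Theta(\alpha)&\text{if }m=1,\\ \Theta(\alpha^{2/3})&\text{if }m\ge2\text{ and }\|\cdot\|\text{ is the Euclidean norm},\\ \Theta(\alpha^{1/2})&\text{if }m\ge2\text{ and }\|\cdot\|\text{ is polyhedral}.\end{cases}$$

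**Proof.** The lower bounds follow from Lemma 3.3 and Theorems 5.1 and 4.7.

For the upper bounds we construct steps for which the three numbers (3.5) are negative, with ratios as close to $1$ as we wish. Lemma 3.4(b) then supplies the matrices $H_i$. Below, $\eta\in(0,\frac14)$ is small and is fixed before $\alpha\to\infty$. Constants $C$ depend on neither $\eta$ nor $\alpha$.

Let $\gamma(s):=\Phi_s(x_0)$ for $0\le s\le S:=g_0-\ell+\delta_0$, and put $Q(s):=\frac12c''(\gamma)(\gamma',\gamma')$. By (2.1b), $Q(s)\neq0$. Given a smooth curve $a(s)$ in $\mathbb R^m$ with $\|a(s)\|=1$, define

$$z(s):=\eta s\,a(s),\qquad x(s):=X(\gamma(s),z(s)/\alpha).$$

Then $F(x(s))=g_0-(1-\eta)s+O(s/\alpha)$. For small $\eta$ this is less than $\ell$ when $s$ is near $S$. Also $x'=\gamma'+O(1/\alpha)$, and $x''$ is bounded.

Consider a step from $x(s-t)$ to $x(s)$ with $t=o(1)$. Both the linearized and the actual change in $g$ are $-t+o(t)$, and

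$$\|z(s)-z(s-t)\|\le C\eta t,\qquad\hat z=z(s)-\alpha q,\qquad\alpha q=\alpha t^2Q(s)+O(\alpha t^3+t^2). \tag{5.5}$$

*Case 1: $m=1$.* Take $a$ constant and $t=\eta/\alpha$. Then $\|\alpha q\|\le C\eta t$, so each number in (3.5) differs from $-t$ by at most $C\eta t+o(t)$. The run has $O(\alpha)$ steps. This construction is valid for every $m$ and every norm.

*Case 2: the Euclidean norm, $m\ge2$.* Choose a smooth unit vector $a(s)$ orthogonal to $Q(s)$. Use the nodes $s_k:=(k\tau)^2$ with $\tau:=\eta\alpha^{-2/3}$. There are $O(\alpha^{2/3})$ of them, and the step ending at $s$ has $t\le2\tau\sqrt s$.

By (5.5), $a(s)\cdot\alpha q=o(t)$. Also $|\alpha q|\le C\alpha t^2=o(s)$, so $\hat z\ne0$. The subgradient $y:=\hat z/|\hat z|$ satisfies $|y-a(s)|\le2|\alpha q|/(\eta s)$. Therefore

$$|y\cdot\alpha q|\le o(t)+\frac{C\alpha^2t^4}{\eta s}\le o(t)+C\eta^2t .$$

By convexity, $|\hat z|-|z(s)|$ lies between $-a(s)\cdot\alpha q$ and $-y\cdot\alpha q$. Once more each number in (3.5) differs from $-t$ by at most $C\eta t+o(t)$.

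*Case 3: a polyhedral norm, $m\ge2$.* Follow Case 1 for $O(\alpha^{1/4})$ steps, until $s\ge\alpha^{-3/4}$. The current point $x$, with $z:=\alpha c(x)$ and $e:=\|z\|$, then satisfies

$$\eta\alpha^{-3/4}\le e\le2\eta\,(g_0-F(x)). \tag{5.6}$$

We describe a cycle of boundedly many steps that can be taken from any $x$ satisfying (5.6) and $F(x)\ge\ell$.

For small $\eta$, such a point has $\ell-\delta_0/2\le g(x)\le g_0$, and it lies within $O(1/\alpha)$ of $M$. Near these points the normalized projected gradient gives a smooth bounded field $v$ with $c'(x)v(x)=0$ and $g'(x)v(x)=-1$. Put $Q(x):=\frac12c''(x)(v(x),v(x))$, so that $\|Q(x)\|\asymp1$.

The cycle first turns the residual. Since $m\ge2$, the unit sphere of the norm is connected. Hence there are points

$$a_0=z/e,\quad a_1,\ \dots,\quad a_J=-Q(x)/\|Q(x)\|$$

on it such that consecutive points share a facet, with $J$ depending only on the norm. Let $\delta:=\alpha^{-3/4}$. For $j=1,\dots,J$ take the least-norm step whose linearized residual is $\hat z=(1-j\delta)e\,a_j$.

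Each of these steps has length $O(e/\alpha)$ and ends with residual $\hat z+O(e/\alpha)$. Let $y$ be the normal of a facet containing $a_{j-1}$ and $a_j$, scaled to equal $1$ on that facet. It is a subgradient of the norm at $\hat z$. With this $y$ the three numbers (3.5) all equal $-\delta e+O(e/\alpha)=-(1+o(1))\delta e$.

The cycle then advances. Let $\tilde x$ be the point reached and $\tilde z$ its residual, and write $Q:=Q(\tilde x)$. Then $\tilde z=-eQ/\|Q\|+o(e)$. For $t>0$, add to $t\,v(\tilde x)$ the least-norm correction that makes

$$\hat z=(1+\eta t/\|\tilde z\|)\,\tilde z .$$

This correction is $O(t/\alpha)$. Let $\alpha t^2\|Q\|$ range over $[e,3e]$. Then $t\asymp\sqrt{e/\alpha}$, which is $o(e)$ by (5.6), and the new residual is

$$z^+=\hat z+\alpha t^2Q+o(e).$$

Thus $\|z^+\|-\|\hat z\|$ equals $-e+o(e)$ at one end of the range and $e+o(e)$ at the other. Choose $t$ so that it vanishes. For any subgradient $y$ at $\hat z$, the three numbers (3.5) then equal $-(1-\eta)t+o(t)$.

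Since $\delta e=o(t)$, the whole cycle raises $e$ by $(\eta+o(1))t$ and lowers $F$ by $(1-\eta+o(1))t$. So it preserves (5.6), and it raises $\sqrt e$ by at least a fixed multiple of $\alpha^{-1/2}$. Because $e\le E$, we must have $F<\ell$ after $O(\sqrt\alpha)$ cycles. □

## 6. Examples

### 6.1. The sphere

Let $c(x):=\frac12(|x|^2-1)$, so that $P(x,v)=|v|$. For any $g$, $x_0$ and $\ell$ satisfying (2.1), Theorem 4.7 gives

$$\lim_{\alpha\to\infty}\frac{N_{\rm cast}(\alpha)}{\sqrt\alpha}=\inf_\gamma\int\frac{ds}{\sqrt{2(g_0-g(\gamma))}}.$$

The right side is the classical brachistochrone time: the least time in which a unit mass, released at $x_0$ under the potential $g$, can slide along a wire on the sphere to the level $\ell$. Every variable-metric run on the same problem needs at least a multiple of $\alpha$ iterations.

### 6.2. Worst-case complexity

Take $n=2$, $g(x):=x_2$, $x_0:=(1,0)$ and $\ell:=-\frac12$ in 6.1. Here $\partial F(x)\subset(0,1)+\mathbb Rx$. Hence every subgradient at a point within distance $\frac12$ of $x_0$ has length at least $\sqrt3/2$. By Theorem 5.1(a), a $\sigma$-dissipative run with $N<\alpha/(20K)$ stays within $\frac14$ of $x_0$.

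Given $A\ge1$ and a small $\varepsilon>0$, put $R:=1/(2\varepsilon)$ and $\alpha:=AR^2$, and dilate the plane by the factor $R$. The function becomes

$$\tilde F(x)=2\varepsilon x_2+\tfrac A2\big|\,|x|^2-R^2\big| ,$$

with starting point $(R,0)$. The penalty parameter is $A$, the constraint gradient is $1$-Lipschitz, and the initial optimality gap is $1$. Dilation preserves dissipativity. So for fewer than $A/(80K\varepsilon^2)$ iterations, a $\sigma$-dissipative run stays at distance at least $R/4$ from every point with $\operatorname{dist}(0,\partial\tilde F)\le\varepsilon$. The constant $K$ depends only on $\sigma$.

The prox-linear method is the variable-metric method whose matrix is a fixed multiple of $AI$. By [7] it comes within $O(\varepsilon/A)$ of such a point in $O(A\varepsilon^{-2})$ iterations. That bound is therefore of optimal order, in both $A$ and $\varepsilon$, among all methods covered by Lemma 3.3 with $\mu$, $r$ and $\theta$ fixed. Exact second derivatives do not help, although the example has only two variables and quadratic data.

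### 6.3. Several constraints

Describe the unit circle of 6.2 in $\mathbb R^3$ by $c(x):=(\frac12(|x|^2-1),\,x_3)$. The feasible set and the objective are unchanged. Yet Theorem 5.4 shows that $N_{\rm met}$ falls from order $\alpha$ to order $\alpha^{2/3}$ for the $l_2$ penalty, and to order $\alpha^{1/2}$ for the $l_1$ and $l_\infty$ penalties. By Theorem 5.1(a), this gain is impossible if all the directions satisfy the linearized constraints.

Orthogonality constraints give a second instance. Let $c(Y):=Y^{\mathrm T}Y-I$, with values in the symmetric matrices and with $Y$ having at least two columns. The constraints are regular, and (2.1b) holds with $w$ a multiple of the identity. For the Frobenius norm, and any $g$, $x_0$ and $\ell$ satisfying (2.1), we obtain $N_{\rm met}(\alpha)=\Theta(\alpha^{2/3})$ and $N_{\rm all}(\alpha)=(T+o(1))\sqrt\alpha$.
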